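# Stability in All Heterogeneous Media Characterizes Darcy's Law among Dissipative Nonlocal Flux Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the pressure equation $C(x)P_t=\operatorname{div}(k(x)\mathcal DP)$ on $\mathbb R^n$, $n\ge1$, where $\mathcal DP=K\nabla P+\int(P(\cdot+y)-P)\,\nu(dy)$ replaces the gradient in Darcy's law. No sign, symmetry or homogeneity is imposed on $\nu$. We assume that, in a homogeneous medium, the law damps every nonconstant plane wave, and damps long waves at least diffusively.

First, we prove that the equation is stable in $L_\infty$ for all smooth media with bounded $\log(k/C)$ and $\nabla\log k$ if and only if the law is Darcy's. Every other law has an exponentially growing mode in a periodically layered medium with an exponential trend. Then, when $\nu$ has a finite fractional moment at infinity, we show that every non-Darcy law is almost surely ill-posed in $L_\infty$ in nondegenerate stationary log-normal media, however small their variance.

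For one-dimensional fractional laws no trend is needed: a compactly supported change of the medium realizes any finite set of nonreal unstable eigenvalues. Finally, for the boundary controlled Caputo model, a smooth permeability alone can cause instability or prevent the tracking of prescribed sinusoids with bounded pressure.

**Keywords.** Nonlocal Darcy law, Fractional systems, Heterogeneous media, Stability, Well-posedness, Reference tracking.

## 1. Introduction

Flow in fractured rock is often modeled by replacing the gradient in Darcy's or Fick's law with a nonlocal operator. Examples include one-sided fractional derivatives [1, 18], multidimensional fractional gradients [11] and the gradient of a Riesz potential [4]. Heterogeneity is the physical reason for these laws, and they are also used with coefficients that depend on position [22].

For coefficients that are constant in space, much is known. Ervin and Roop [5] proved coercivity of the stationary fractional problem. The theory of diffusion with Caputo flux, including its maximum principle, is surveyed in [16]. Ghaffour and Laleg-Kirati [7] considered this equation as a model of gas production. They asked which conditions on the parameters give stability in $L_\infty$, and how to make the downstream pressure gradient follow a reference. Their permeability depends only on time.

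Less is known for heterogeneous media. Wang and Yang [20, 21] showed that a variable diffusivity can destroy coercivity. The stationary Dirichlet problem nevertheless has well-posed formulations [20, 21, 23]. Ryszewska [17] proved that the Caputo model with a positive Lipschitz diffusivity generates an analytic semigroup. In plasma physics, Prasad and Kershaw [15] pointed out difficulties with particular nonlocal heat flux formulas.

These results do not determine which flux laws are stable. The failure of one energy estimate does not imply growth. For example, if $C=1$ and $\mathcal D=\nabla\mathcal G$ with $\mathcal G$ self-adjoint and positive, then $\langle\mathcal GP,P\rangle$ is nonincreasing along spatially decaying solutions for every $k>0$.

In this paper we settle the question for the dissipative flux laws of Definitions 2.2 and 2.3, when both the storage coefficient $C$ and the permeability $k$ vary. The contributions are the following.

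1. In every dimension, Darcy's law is the only such law that is stable in all admissible media (Theorem 4.1). Admissible media may have an exponential trend. Even an arbitrarily weak, smooth, short-range correction to Darcy's law produces a growing mode in some medium.
2. If the kernel has a fractional moment, the same dichotomy holds almost surely in nondegenerate stationary log-normal media. There, every non-Darcy law is ill-posed in $L_\infty$ (Theorem 5.1).
3. For every one-dimensional fractional law, including the symmetric one, a smooth compactly supported change of $C$ and $k$ realizes any finite set of nonreal unstable eigenvalues (Theorem 6.2).
4. For the boundary control problem of [7] with $C=1$, the permeability can place finitely many distinct poles and zeros anywhere outside $[0,\infty)$, subject to conjugation symmetry (Theorem 7.1). This obstructs reference tracking (Corollary 7.2).

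The main difficulty is that a symmetric law damps every nonconstant plane wave even under a pure trend, so the instability has to come from microstructure. To construct it, we often choose the mode first and solve for the coefficients, an idea going back to von Neumann and Wigner [19]. The passage to random media follows the standard Weyl sequence argument for ergodic operators [12].

Section 2 collects preliminaries and Section 3 states the problem. Sections 4 and 5 treat general laws. Sections 6 and 7 treat fractional laws on the line and on an interval, and Section 8 gives an explicit example.

## 2. Fractional Calculus Preliminaries

Throughout, $0<\alpha<1$, $\beta=1+\alpha$ and $\hat f(\xi)=\int e^{-i\xi x}f(x)\,dx$.

**Definition 2.1** [13]. The fractional integral, the Caputo derivative and the Mittag-Leffler function are
$$J^sf(x)=\frac1{\Gamma(s)}\int_0^x(x-y)^{s-1}f(y)\,dy,\qquad {}^CD^\alpha f=J^{1-\alpha}f',\qquad E_{\beta,s}(z)=\sum_{j\ge0}\frac{z^j}{\Gamma(\beta j+s)}.$$

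**Definition 2.2.** A *flux law* on $\mathbb R^n$ is an operator
$$\mathcal DP(x)=K\nabla P(x)+\int\big(P(x+y)-P(x)\big)\,\nu(dy),\tag{2.1}$$
where $K$ is a real matrix and $\nu$ is an $\mathbb R^n$-valued Radon measure on $\mathbb R^n\setminus\{0\}$ with $\int\min(1,|y|)\,|\nu|(dy)<\infty$. It is *Darcy's law* if $\mathcal D=K\nabla$.

The symbol is defined by $\mathcal De^{i\xi\cdot x}=d(\xi)e^{i\xi\cdot x}$. It is continuous, $d(0)=0$, and $d(-\xi)=\overline{d(\xi)}$. Dominated convergence gives
$$d(\xi)=iK\xi+o(|\xi|),\qquad|\xi|\to\infty.\tag{2.2}$$

**Definition 2.3.** A flux law is *dissipative* if
$$\operatorname{Im}(\xi\cdot d(\xi))>0\quad(\xi\ne0),\qquad\liminf_{\xi\to0}\frac{\operatorname{Im}(\xi\cdot d(\xi))}{|\xi|^2}>0.\tag{2.3}$$

The quantity $\operatorname{Im}(\xi\cdot d(\xi))$ is the decay rate of $e^{i\xi\cdot x}$ when $C=k=1$. The class includes the fractional gradients of [11],
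$$d(\xi)=\int_{S^{n-1}}\vartheta\,(i\vartheta\cdot\xi)^\alpha\,M(d\vartheta),\tag{2.4}$$
where $M$ is a finite positive measure whose support spans $\mathbb R^n$. It also includes their tempered and truncated versions, and their sums with a dissipative Darcy term.

We use three elementary lemmas.

**Lemma 2.4.** *Let $T$ be a $C^1$ map between finite-dimensional real spaces, with $T(u_0)=0$ and $T'(u_0)$ onto. For every small neighborhood $\mathcal U$ of $u_0$ there is $\epsilon>0$ such that every continuous map $\tilde T$ with $\sup_{\mathcal U}|\tilde T-T|\le\epsilon$ has a zero in $\mathcal U$.*

*Proof.* The map $T$ has a continuous right inverse $S$ from a ball $\{|z|\le\epsilon\}$ into $\mathcal U$. The map $z\mapsto z-\tilde T(S(z))$ sends this ball into itself, so Brouwer's theorem applies. ∎

**Lemma 2.5.** *Let $f^0,g^0$ be real smooth periodic functions with the same zeros, all simple, and the same sign elsewhere. If smooth $f,g$ of the same period are sufficiently $C^1$-close to $f^0,g^0$ and vanish at those zeros, then $f/g$ extends to a smooth positive function.*

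*Proof.* Near each zero, $f'$ and $g'$ keep their common sign. Away from the zeros, $f$ and $g$ keep theirs. ∎

We call a subset of $\mathbb C$ *symmetric* if it is invariant under conjugation.

**Lemma 2.6.** *Every finite symmetric set $\Lambda\subset\mathbb C\setminus[0,\infty)$ is contained in the zero set of a polynomial all of whose coefficients are positive.*

*Proof.* The real monic polynomial $p(z)=\prod_{\lambda\in\Lambda}(z-\lambda)$ is positive on $[0,\infty)$. By Pólya's theorem [14], [8, §2.24], all coefficients of $(1+z)^Np(z)$ are then positive for large $N$. ∎

## 3. Problem Statement

Mass conservation, combined with the flux $-k\mathcal DP$, gives
$$P_t=\mathcal AP:=\frac1C\operatorname{div}(k\,\mathcal DP)=\frac kC\big(\operatorname{div}\mathcal DP+\nabla\log k\cdot\mathcal DP\big).\tag{3.1}$$

| Symbol | Description |
|---|---|
| $P(x,t)$ | Pressure |
| $C(x)>0$ | Storage coefficient (derivative of porosity with respect to pressure) |
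| $k(x)>0$ | Permeability, with viscosity normalized to one |
| $\mathcal D$ | Flux law |

**Definition 3.1.** A medium $(C,k)$ is *admissible* if $C$ and $k$ are smooth and positive, and $\log(k/C)$ and $\nabla\log k$ are bounded.

The coefficients on the right of (3.1) are then bounded. The functions $C$ and $k$ may share an exponential trend, as in the classical description of compaction with depth [2].

**Definition 3.2.** A *growing mode* is a solution $e^{\lambda t}\phi(x)$ of (3.1) with $\operatorname{Re}\lambda>0$, where $\phi\not\equiv0$ is smooth and bounded with all its derivatives.

The real and imaginary parts of a growing mode are real solutions. Its existence therefore rules out Lyapunov stability in $L_\infty$, the notion used in [7]. Our objective is to find all dissipative laws that have no growing mode in any admissible medium.

## 4. Stability Conditions

**Theorem 4.1.** *Let $\mathcal D$ be a dissipative flux law on $\mathbb R^n$, $n\ge1$. The following statements are equivalent.*

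1. *No admissible medium has a growing mode.*
2. *In every admissible medium, each smooth solution that is bounded with its derivatives on bounded time intervals satisfies $\|P(t)\|_\infty\le\|P(0)\|_\infty$.*
3. *$\mathcal D$ is Darcy's law.*

*If they fail, a growing mode exists in a medium*
$$C(x)=e^{q\cdot x}C_0(\mathbf e\cdot x),\qquad k(x)=e^{q\cdot x}k_0(\mathbf e\cdot x),\tag{4.1}$$
*where $q\in\mathbb R^n$, $|\mathbf e|=1$, and $C_0,k_0$ are smooth, positive and have a common period.*

Under (3), $\mathcal A$ is a second-order elliptic operator with bounded coefficients and no zero-order term. The classical maximum principle gives (2), and (2) implies (1).

For the rest of this section we assume that **no medium of the form (4.1) has a growing mode**, and we deduce (3).

### 4.1. Constructing a medium from a mode

For $C=k=e^{q\cdot x}$, the wave $e^{i\xi\cdot x}$ has eigenvalue $(q+i\xi)\cdot d(\xi)$. Since $q$ is arbitrary, our assumption forces $\operatorname{Re}d=0$. Thus
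$$d=im,\qquad m\ \text{real and odd}.$$

A *Bloch function* is a function $e^{i\xi z}p(z)$ with $\xi\in\mathbb R$ and $p$ periodic. Fix $\mathbf e$ and $q$, and put $z=\mathbf e\cdot x$. For a smooth Bloch function $P(z)$, set
$$v=\mathbf e\cdot\mathcal DP,\qquad w=v'+q\cdot\mathcal DP.$$
Let $a>0$ and $b$ be real smooth functions with a common period. The medium
$$k=\exp\Big(q\cdot x+\int_0^z\frac ba\Big),\qquad C=\frac ka$$
has the form (4.1), after the mean of $b/a$ is absorbed into $q$. In this medium,
$$\mathcal AP=aw+bv.\tag{4.2}$$

**Lemma 4.2.** *Suppose that $v$ has no zeros and that*
$$\operatorname{Im}(\lambda P/v)=a\operatorname{Im}(w/v)$$
*for a smooth positive $a$ with the period of $p$. Then $\mathcal AP=\lambda P$ in some medium of the form (4.1).*

*Proof.* The function $b=(\lambda P-aw)/v$ is real, smooth and periodic. Apply (4.2). ∎

The map $P\mapsto v$ is a one-dimensional dissipative flux law. Its symbol is $i\,\mathbf e\cdot m(\xi\mathbf e)$, and its local coefficient is $\kappa=\mathbf e\cdot K\mathbf e\ge0$. In Sections 4.2 and 4.3 we take $q=0$ and write $\mathcal D$, $m$, $\nu$ for this one-dimensional law. By (2.3), $m(\xi)>0$ for $\xi>0$, and $\xi/m(\xi)$ is bounded near zero.

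### 4.2. Laws without a local part

**Proposition 4.3.** *Under the standing assumption, $\kappa>0$.*

*Proof.* Suppose $\kappa=0$. Define
$$A_0(\theta)=1+4\sin\theta,\qquad B(\theta)=4\sin\theta+4\cos\theta-\cos2\theta.$$
Then $B$ has mean zero and
$$B-A_0=\big(1-\tfrac12\cos\theta\big)A_0'.\tag{4.3}$$
For $\eta>0$, put $\theta=\eta z$ and
$$s=\frac1{60\,(m(\eta)+m(2\eta))},\qquad\rho=1+s\,\mathcal D[B(\eta z)].$$
The real function $\rho$ has mean one, and $|\rho-1|\le1/10$. By (2.2), $s\eta\to\infty$ as $\eta\to\infty$.

Let $A$ range over a small neighborhood of $A_0$ among the real trigonometric polynomials of degree at most two. The mean $\sigma$ of $\rho A$ is positive, because $A_0$ has mean one and $|A_0|\le5$. For $0<\xi<\eta$, put $\tau=m(\xi)$ and
$$v=ie^{i\xi z}\rho\,(1+i\tau sA),\qquad P=\mathcal D^{-1}v,\qquad\lambda=i+\tau s\sigma.$$
The inverse is well defined, since $v$ involves only the nonzero frequencies $\xi+j\eta$, $|j|\le4$. Moreover $v$ has no zeros and $\operatorname{Re}\lambda>0$.

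Fix $\eta$ and let $\xi\to0$, so that $\tau\to0$. The coefficient of $v$ at $j=0$ is $i(1+i\tau s\sigma)$. For $j\ne0$ it is $-s\,m(j\eta)B_j+O(\tau)$, where $B_j$ are the Fourier coefficients of $B$. Dividing by $im(\xi+j\eta)$ gives
$$\tau P=e^{i\xi z}\big(1+i\tau s(\sigma+B)+o(\tau)\big).$$
Consequently,
$$f:=\frac\rho s\operatorname{Im}\frac{\lambda P}v=B-A+o(1),$$
$$g:=\frac1{\tau s\eta}\operatorname{Im}\frac{v'}v=\frac{\xi}{m(\xi)\,s\eta}+\frac{A'}{1+\tau^2s^2A^2}.$$
The errors are in $C^1$ with respect to $\theta$, uniformly in $A$. By choosing first $\eta$ large and then $\xi$ small, we make $(f,g)$ as close as we wish to $(B-A,A')$.

The affine map
$$A\longmapsto(B-A,A')\big|_{\theta=\pm\pi/2}\in\mathbb R^4$$
vanishes at $A_0$. It is onto, as the variations $1,\sin\theta,\cos\theta,\sin2\theta$ show. Lemma 2.4 gives $A$, as close to $A_0$ as needed, for which $f$ and $g$ both vanish at $\pm\pi/2$. By (4.3) and Lemma 2.5, $f/g$ is smooth and positive. Lemma 4.2 now gives a growing mode, a contradiction. ∎

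### 4.3. Laws with a local part

**Proposition 4.4.** *Under the standing assumption, $m(\xi)=\kappa\xi$ for all $\xi$.*

*Proof.* Multiplying $\mathcal D$ by a positive constant, we may assume $\kappa=1$. Suppose the conclusion fails. Since $m$ is odd, there is $\xi\ne0$, possibly negative, with
$$R:=m(\xi)-\xi>0.$$
Let $\varepsilon(h)=\int\min(|y|,h)\,|\nu|(dy)$, which tends to zero with $h$. Fix $h>0$ so small that
$$h|\xi|<\pi,\qquad\varepsilon(h)\le\tfrac14,\qquad h|m(\xi)|\le\tfrac14,\qquad16\,\varepsilon(h)|m(\xi)|<R.\tag{4.4}$$

We work with Bloch functions $P=e^{i\xi z}p$, where $p$ has period $h$. Integrals and norms are taken over one period. The frequencies lie in $Z=\xi+(2\pi/h)\mathbb Z$, which does not contain zero. On this space $\mathcal D^{-1}$ is skew-adjoint and compact, and it maps $H^j$ boundedly into $H^{j+1}$.

For small $\ell>0$, let $I=[0,3\ell]$. Choose a smooth $h$-periodic function $\rho$ such that, on $[0,h]$,
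$$\ell\le\rho\le1/\ell,\qquad\rho=\ell\ \text{ outside }I,\qquad\rho=1/\ell\ \text{ on }[\ell,2\ell].$$
In particular, $\int\rho\le3+\ell h$.

*Step 1. There is $\omega>0$, bounded as $\ell\to0$, for which*
$$\mathcal DP=i\omega\rho P\tag{4.5}$$
*has a nonzero solution.*

Choose $Q_0\in C_c^\infty(1,2)$ with $\operatorname{Im}\int_{\mathbb R}Q_0'\overline{Q_0}>0$. Let $Q$ be the Bloch function equal to $Q_0(z/\ell)$ on $[0,h]$. Test the compact self-adjoint operator $i\rho^{1/2}\mathcal D^{-1}\rho^{1/2}$ on $\rho^{-1/2}Q'$. The squared norm of this function is $\int_{\mathbb R}|Q_0'|^2$, and the quadratic form equals
$$\frac\ell h\sum_{\zeta\in Z}\frac\zeta{m(\zeta)}\,\ell\zeta\,|\hat Q_0(\ell\zeta)|^2\ \longrightarrow\ \frac1{2\pi}\int_{\mathbb R}y|\hat Q_0(y)|^2dy>0.$$
Here we used that $\zeta/m(\zeta)$ is bounded on $Z$ and tends to one at infinity. The largest eigenvalue is therefore bounded below by a positive constant. Its reciprocal is the required $\omega$.

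*Step 2. Some nonzero smooth solution of (4.5) satisfies*
$$\int\rho^{-1}\operatorname{Im}(P'\bar P)\ge0.\tag{4.6}$$

Keep $\ell$ fixed. The operator $L=\rho^{-2}\partial_z$ is skew-adjoint in $L^2(\rho^2dz)$. Hence the operators $(1+\epsilon L)^{-1}$ are contractions, commute with $L$, and converge strongly to the identity as $\epsilon\downarrow0$. It follows that
$$T_\epsilon=(1+\epsilon L)^{-1}\rho\,\mathcal D^{-1}$$
converges in norm to the compact operator $T_0=\rho\mathcal D^{-1}$.

By Step 1, $1/(i\omega)$ is an eigenvalue of $T_0$. Nonzero eigenvalues of compact operators persist under norm perturbation [10, Ch. IV]. Thus there are $\lambda_\epsilon\to i\omega$ and normalized $v_\epsilon$ with $v_\epsilon=\lambda_\epsilon T_\epsilon v_\epsilon$.

This equation shows that $v_\epsilon$ is smooth. It also shows that a subsequence converges in $L^2$, and then in $H^1$, to a nonzero function $v$. We have $v=i\omega\rho P$ for a smooth solution $P$ of (4.5).

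Put $P_\epsilon=\mathcal D^{-1}v_\epsilon$. Then
$$\lambda_\epsilon P_\epsilon=\epsilon\rho^{-3}v_\epsilon'+\rho^{-1}v_\epsilon.$$
By (4.2) and the standing assumption, $\operatorname{Re}\lambda_\epsilon\le0$. The number $\int P_\epsilon\bar v_\epsilon$ is purely imaginary. Multiplying the equation by $\bar v_\epsilon$, integrating and taking imaginary parts therefore gives
$$\operatorname{Re}\lambda_\epsilon\,\operatorname{Im}\int P_\epsilon\bar v_\epsilon=\epsilon\int\rho^{-3}\operatorname{Im}(v_\epsilon'\bar v_\epsilon).$$
The second factor on the left tends to $-\omega\int\rho|P|^2<0$. So the integral on the right is nonnegative for small $\epsilon$, and its limit gives (4.6).

*Step 3. Estimates as $\ell\to0$.*

Normalize the solution from Step 2 by $\|p\|_\infty=1$. Equation (4.5) becomes
$$p'=i(\omega\rho-m(\xi))p-Ep,\qquad Ep(z)=\int e^{i\xi y}\big(p(z+y)-p(z)\big)\,\nu(dy).\tag{4.7}$$
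Every $h$-periodic absolutely continuous function $u$ satisfies
$$\|u(\cdot+y)-u\|_1\le\min(|y|,h)\|u'\|_1,$$
and hence $\|Eu\|_1\le\varepsilon(h)\|u'\|_1$. By (4.4) and (4.7), $\|p'\|_1$ stays bounded as $\ell\to0$.

Let $p_1$ be the continuous periodic function that equals $p$ outside $I$ and is affine on $I$. Put $p_2=p-p_1$. Then $\|p_2\|_1\le6\ell$ and $\|p_2'\|_1\le2\|p'\|_1$, so
$$\|Ep_2\|_1\le\int\min\big(2|y|\,\|p'\|_1,\ 12\ell\big)\,|\nu|(dy)\longrightarrow0.$$
By periodicity, the increment of $p$ across $I$ is at most its variation outside $I$. Since $\rho=\ell$ there, (4.7) gives
$$\|p_1'\|_1\le2\int_{3\ell}^h|p'|\le2h|m(\xi)|+2\varepsilon(h)\|p_1'\|_1+o(1).$$
Thus $\|p_1'\|_1\le4h|m(\xi)|+o(1)$, and
$$\|Ep\|_1\le4h\,\varepsilon(h)|m(\xi)|+o(1).\tag{4.8}$$
Equation (4.7) also gives $\big||p|'\big|\le|Ep|$ almost everywhere. By (4.4) and (4.8), $|p|\ge1/2$ for small $\ell$.

*Step 4. Contradiction.*

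By (4.7),
$$\operatorname{Im}(P'\bar P)=(\omega\rho-R)|p|^2-\operatorname{Im}(\bar p\,Ep).$$
The weight $\ell/\rho$ is at most one, and it equals one outside $I$. Multiplying (4.6) by $\ell$, we obtain
$$0\le\ell\omega h-\tfrac14R\,(h-3\ell)+\|Ep\|_1.$$
Letting $\ell\to0$ and using (4.8) yields $R\le16\,\varepsilon(h)|m(\xi)|$. This contradicts (4.4). ∎

This proves Theorem 4.1 for $n=1$.

### 4.4. The transverse flux

We return to the vector symbol $m$. For each direction $\mathbf e$ we now know that $\mathbf e\cdot m(t\mathbf e)=\kappa t$ with $\kappa>0$.

**Proposition 4.5.** *Under the standing assumption, $m(t\mathbf e)/t$ is constant for $t>0$.*

*Proof.* Otherwise, choose $q_0\in\mathbb R^n$ such that $U(t)=q_0\cdot m(t\mathbf e)$ satisfies $U(t_1)/t_1\ne U(t_2)/t_2$ for some $0<t_1<t_2$. Adding a multiple of $\mathbf e$ to $q_0$, and changing its sign if needed, we arrange that $U(t_1)=0$ and $U(t_2)<0$. Let $\xi$ be the last zero of $U$ in $[t_1,t_2]$.

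The function $U$ vanishes at $0$ and $\xi$ but not at $t_2$, so it is not affine. By continuity we can fix a small $\eta>0$ for which the numbers $U_j=U(\xi+j\eta)$ have two properties:

- $U_1<0$;
- the vectors $(j,U_j)$ span $\mathbb R^2$ when $j$ runs over the odd integers, and also when it runs over the even integers.

Choose $N$ so that the indices $|j|\le N$ suffice for both spans. With $\theta=\eta z$ and small complex coefficients $c_j$, put
$$P=e^{i\xi z}\Big(1+\sum_{0<|j|\le N}c_je^{ij\theta}\Big).$$
Take $q=rq_0$ with $r>0$. Then $v=\kappa P'$ has no zeros. Define
$$f=\operatorname{Im}\frac{\lambda P}{P'},\qquad g=\operatorname{Im}\frac{q_0\cdot\mathcal DP+r^{-1}\kappa P''}{P'}.$$
By Lemma 4.2, it suffices to make $f/g$ smooth and positive for some finite $r$ and some $\lambda$ with $\operatorname{Re}\lambda>0$.

First take $\lambda=i$ and $r^{-1}=0$. Let $T(c)\in\mathbb R^4$ collect the values of $f$ and $g$ at $\theta=0,\pi$. The linearizations of $f$ and $g$ at $c=0$ are
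$$-\frac\eta{\xi^2}\sum_jj\operatorname{Im}(c_je^{ij\theta}),\qquad\frac1\xi\sum_jU_j\operatorname{Im}(c_je^{ij\theta}).$$
Adding and subtracting the values at $0$ and $\pi$ separates the even and odd indices. Hence $T'(0)$ is onto.

The derivative remains onto at a point $c^0$ whose only nonzero entry is a small $c_1^0>0$. At this point,
$$f^0=-\frac{\eta c_1^0\sin\theta}{|P'|^2},\qquad g^0=\frac{\xi U_1c_1^0\sin\theta}{|P'|^2}.$$
Thus $T(c^0)=0$, and $f^0,g^0$ satisfy the hypotheses of Lemma 2.5.

Now take $\lambda=i+\sigma$, with $\sigma$ and $r^{-1}$ positive and small. Lemma 2.4 gives $c$ near $c^0$ for which $f$ and $g$ still vanish at $0$ and $\pi$. By Lemma 2.5, $f/g$ is smooth and positive. This produces a growing mode, a contradiction. ∎

*End of the proof of Theorem 4.1.* By (2.2), the constant in Proposition 4.5 is $K\mathbf e$. Hence $d(\xi)=iK\xi$ for all $\xi$, and $\mathcal D=K\nabla$. ∎

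## 5. Well-Posedness in Log-Normal Media

The media (4.1) are specially designed. However, long stretches close to them occur in a standard statistical model of porous rock, the log-normal medium [6].

We call a random medium *nondegenerate log-normal* if $(X,Y)=(\log C,\log k)$ is a stationary Gaussian field whose $2\times2$ spectral density is continuous, positive definite at every frequency, and has finite moments of all orders. Its sample paths are smooth. An example is the covariance $\Sigma e^{-|x|^2}$, where $\Sigma$ is any positive definite matrix, however small.

Well-posedness in $L_\infty$ requires, for some $T,N>0$, the estimate
$$\|P(T)\|_\infty\le N\Big(\|P(0)\|_\infty+\int_0^T\|P_t-\mathcal AP\|_\infty\,dt\Big),\qquad P\in C_c^\infty(\mathbb R^n\times[0,T]).\tag{5.1}$$

**Theorem 5.1.** *Let $\mathcal D$ be a dissipative flux law with $\int_{|y|>1}|y|^\gamma|\nu|(dy)<\infty$ for some $\gamma>0$. Let the medium be nondegenerate log-normal.*

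*If $\mathcal D$ is Darcy's law, (5.1) holds with $N=1$ for every $T$. Otherwise, almost surely, (5.1) fails for all $T,N>0$, and no extension of $\mathcal A|_{C_c^\infty}$ generates a strongly continuous semigroup on $C_0(\mathbb R^n)$.*

*Proof.* The first assertion is the maximum principle. Suppose that $\mathcal D$ is not Darcy's law. Take $(C,k)$, $\lambda$ and $\phi$ from Theorem 4.1, and fix an integer $j\ge1$. After replacing $k$ by $jk$, the eigenvalue is $j\lambda$.

*Step 1. Localization.* Let $\chi\in C_c^\infty$ equal one on the unit ball, with $0\le\chi\le1$, and put $\chi_R=\chi(\cdot/R)$. The function
$$\mathcal D(\chi_R\phi)-\chi_R\mathcal D\phi=\phi K\nabla\chi_R+\int\phi(\cdot+y)\big(\chi_R(\cdot+y)-\chi_R\big)\,\nu(dy)$$
tends to zero uniformly with its first derivatives. Hence, for large $R$, the function $u=\chi_R\phi$ satisfies
$$\|(\mathcal A-j\lambda)u\|_\infty<\|u\|_\infty.\tag{5.2}$$
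The moment assumption gives
$$|\mathcal Du|+|\operatorname{div}\mathcal Du|=O(|x|^{-\gamma}).\tag{5.3}$$
Replace $(X,Y)$ by $(\chi_SX,\chi_SY)$. Since $Y$ grows at most linearly, the coefficients on the right of (3.1) remain bounded uniformly in $S\ge1$. They are unchanged on $|x|\le S$. By (5.3), inequality (5.2) survives for large $S$. It therefore holds for a compactly supported pair $(X,Y)$.

*Step 2. Positive probability.* Let $\mathcal B$ be the separable Banach space of $C^1$ pairs with
$$|X|+|Y|+|\nabla X|+|\nabla Y|=o(\log(2+|x|)),$$
equipped with the corresponding weighted supremum norm. Along a convergent sequence in $\mathcal B$, the coefficients of (3.1) converge locally uniformly and are bounded by a fixed multiple of $(2+|x|)^{\gamma/2}$. By (5.3), inequality (5.2) defines an open subset of $\mathcal B$. This set is nonempty by Step 1.

Fernique's theorem gives Gaussian tails for the $C^1$ norm of the random field on a unit cube. By stationarity and the Borel–Cantelli lemma, the field and its gradient are almost surely $O(\sqrt{\log|x|})$. The field therefore belongs to $\mathcal B$.

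The support of a Gaussian measure on a separable Banach space is its mean plus the closure of its Cameron–Martin space [3, §3.6]. By the assumption on the spectral density, this space contains all real pairs with Fourier transform in $C_c^\infty$. Such pairs are dense in $\mathcal B$. Hence (5.2) holds with positive probability.

*Step 3. Probability one.* The covariance tends to zero at infinity, so the Gaussian field is mixing. Almost surely, for every $j$, some translate of the corresponding function $u$ satisfies (5.2).

Apply (5.1) to $e^{j\lambda t}$ times this translate. With $s=j\operatorname{Re}\lambda$, we get
$$e^{sT}\le N\big(1+e^{sT}/s\big),$$
which is false for large $j$. Finally, a strongly continuous semigroup would imply (5.1) by Duhamel's formula. ∎

## 6. Fundamental Solution and Localized Instability

For fractional laws the trend can be removed. In this section $n=1$ and
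$$d(\xi)=a_+(i\xi)^\alpha-a_-(-i\xi)^\alpha,\qquad a_\pm\ge0,\quad a_++a_->0.\tag{6.1}$$
After a reflection we may assume $a_+>0$.

### 6.1. The fundamental solution

Put $\Psi(\xi)=-i\xi d(\xi)$. For $\operatorname{Re}\lambda>0$, define $G$ by $\hat G=(\lambda+\Psi)^{-1}$, and let $H=\mathcal DG$.

**Lemma 6.1.** *The function $G$ is continuous. There are constants $g_0,\kappa_+>0$, $\kappa_-\ge0$ and $h_0\in\mathbb R$, independent of $\lambda$, such that*
$$\lambda G(0)=g_0\lambda^{1/\beta},\qquad H(x)=h_0-\mathbf 1_{x>0}+\lambda\int_0^xG,$$
*and $G'(x)+\kappa_+x_+^{\alpha-1}-\kappa_-x_-^{\alpha-1}$ is continuous. Here $x_\pm^{\alpha-1}=|x|^{\alpha-1}\mathbf 1_{\pm x>0}$.*

*Proof.* The real part of $\Psi$ is a positive multiple of $|\xi|^\beta$, so $\hat G\in L^1$. Scaling gives the first identity for $\lambda>0$, with $g_0=\pi^{-1}\int_0^\infty\operatorname{Re}(1+\Psi)^{-1}d\xi$.

Next, $H\in L^2$ and $H'=\lambda G-\delta_0$. For $\lambda>0$, the function $H$ is real and $H_\lambda(x)=H_1(\lambda^{1/\beta}x)$. This gives the second identity. Both identities extend to $\operatorname{Re}\lambda>0$ by analyticity.

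Finally,
$$\widehat{G'}=-\frac1d+\frac\lambda{d(\lambda+\Psi)},\qquad\frac1{d(\xi)}=\frac{a_+(i\xi)^{-\alpha}-a_-(-i\xi)^{-\alpha}}{|d(1)|^2}.$$
The function $\lambda/(d(\lambda+\Psi))$ is integrable, and $(\pm i\xi)^{-\alpha}$ is the transform of $x_\pm^{\alpha-1}/\Gamma(\alpha)$. ∎

### 6.2. Prescribed growing modes

**Theorem 6.2.** *Let $\mathcal D$ have the symbol (6.1). Let $\Lambda$ be a finite set of nonreal numbers with positive real parts, and let $I$ be a nonempty open interval. There are smooth positive $C,k$, equal to one outside a compact subset of $I$, such that every $\lambda\in\Lambda$ is an eigenvalue of $\mathcal A$ with an eigenfunction in $\bigcap_sH^s(\mathbb R)$.*

*Proof.* We may assume that $\Lambda$ is symmetric and that $0\in I$.

*Step 1. A determinant.* Write $C=1+c$ and $1/k=1+\mu$, where $c,\mu\ge0$ are supported in disjoint compact sets. Consider
$$P=-\lambda G*(cP)-G'*(\mu F),\qquad F=-\lambda H*(cP)-\lambda G*(\mu F).\tag{6.2}$$
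The unknowns are $P$ on the first compact set and $F$ on the second. By Lemma 6.1, all kernels are continuous on the relevant products of these sets.

Let $\mathfrak D(\lambda)$ be the classical Fredholm determinant of (6.2) [9]. It is also defined when $c$ and $\mu$ are finite measures. By Hadamard's inequality, its series is continuous under weak convergence of these measures on the fixed compact sets. Moreover $\mathfrak D(\bar\lambda)=\overline{\mathfrak D(\lambda)}$.

If $c,\mu$ are smooth and $\mathfrak D(\lambda)=0$, then (6.2) has a nonzero solution, which its right-hand sides extend to $\mathbb R$. Since $H'=\lambda G-\delta_0$,
$$F'=\lambda(1+c)P,\qquad\mathcal DP=(1+\mu)F.$$
Thus $P\ne0$ and $\mathcal AP=\lambda P$. Each convolution in (6.2) gains at least $\alpha$ derivatives in the Sobolev scale, so $P\in H^s$ for all $s$.

*Step 2. Point inclusions.* Fix $N\ge1$, $\tau>0$ and points
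$$z_0<x_1<z_1<\dots<x_N<z_N.$$
Put $y_j=x_j+\epsilon$ and $s=(\tau\epsilon^{1-\alpha}/\kappa_+)^{1/2}$. For $c_j>0$, take
$$c=\sum_{j=0}^Nc_j\delta_{z_j}+s\sum_{j=1}^N\delta_{y_j},\qquad\mu=s\sum_{j=1}^N\delta_{x_j}.$$
Use the unknowns $v_j=\lambda c_jP(z_j)$, $u_j=\lambda sP(y_j)$ and $F_j=F(x_j)$, and set $u_0=0$. This diagonal change of variables preserves the determinant.

Let $\epsilon\to0$, so that $s\to0$ and $-s^2G'(\epsilon)\to\tau$. Then let all the points tend to zero while keeping their order. By Lemma 6.1, the matrix of (6.2) converges to that of
$$u_j=\lambda\tau F_j,\qquad v_j=-g_0\lambda^{1/\beta}c_jS,\qquad F_j=-h_0S+\sum_{i<j}(u_i+v_i),$$
where $S=\sum_i(u_i+v_i)$.

Without the terms containing $S$, the right-hand side is strictly triangular in the order $v_0,F_1,u_1,v_1,F_2,\dots$. The terms containing $S$ have rank one. The determinant is therefore $1-\sum_i(u_i+v_i)$, computed with $S$ replaced by $1$.

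With that replacement, $F_1=-h_0+v_0$ and $F_{j+1}=(1+\tau\lambda)F_j+v_j$. Continuing the recursion to $j=N$ gives $\sum_i(u_i+v_i)=h_0+F_{N+1}$. The limiting determinant is
$$\mathfrak D_0(\lambda)=1-h_0+h_0(1+\tau\lambda)^N+g_0\lambda^{1/\beta}\sum_{j=0}^Nc_j(1+\tau\lambda)^{N-j}.\tag{6.3}$$

*Step 3. Interpolation.* Let $p$ be given by Lemma 2.6 for $\Lambda$, and let $N$ be its degree. For large $\tau$, the Taylor coefficients of $p$ at $-1/\tau$ are positive. So $p$ is a positive combination of the powers of $1+\tau\lambda$.

The affine map $(c_j)\mapsto\mathfrak D_0|_\Lambda$ is onto the real space of conjugation-symmetric functions on $\Lambda$. Its linear part annihilates a vector with positive entries. Adding a large multiple of this vector to any zero gives a zero with all $c_j>0$.

Choose the points close to zero, then $\epsilon$ small, and then mollify the point masses on a still smaller scale. The resulting map $(c_j)\mapsto\mathfrak D|_\Lambda$ is continuous and uniformly close to the affine one near this zero. Lemma 2.4 and Step 1 complete the proof. ∎

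**Remark 6.3.** On functions of $\mathbf e\cdot x$, the longitudinal component of (2.4) has the form (6.1). Hence every law (2.4), in every dimension, has bounded growing modes in a layered medium that is homogeneous outside a thin slab.

## 7. Reference Tracking Process

We now consider the boundary control problem of [7], without disturbances and with a permeability that depends on position:
$$P_t=\partial_x\big(k(x)\,{}^CD^\alpha P\big),\qquad P_x(0,t)=0,\qquad P(1,t)=u(t),\qquad y(t)=P_x(1,t).\tag{7.1}$$

For smooth positive $k$, put $V=J^\alpha k^{-1}J^1$. This Volterra operator maps $C[0,1]$ boundedly into $C^1[0,1]$, because
$$(Vg)'=J^\alpha\big(k^{-1}J^1g\big)'.$$
In particular, $(Vg)'(0)=0$. By a solution of (7.1) we mean a function $P\in C^1([0,\infty);C[0,1])$ that satisfies the integrated equation
$$P=P(0,t)+VP_t.\tag{7.2}$$

Let $\phi(\cdot,\lambda)=(1-\lambda V)^{-1}1$, and set
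$$\Delta(\lambda)=\phi(1,\lambda),\qquad\mathcal N(\lambda)=\phi_x(1,\lambda).$$
The eigenvalues for $u=0$ are the zeros of $\Delta$. The transfer function from $u$ to $y$ is $\mathcal N/\Delta$.

**Theorem 7.1.** *For every smooth positive $k$, the function $\Delta$ has no zero in $[0,\infty)$. Conversely, let $\Lambda$ and $Z$ be disjoint finite symmetric subsets of $\mathbb C\setminus[0,\infty)$, and let $0<\ell<1$. There is a smooth positive $k$, constant outside a compact subset of $(0,\ell)$, such that $\Delta=0$ on $\Lambda$ and $\mathcal N=0$ on $Z$.*

*Proof.* For $\lambda\ge0$, positivity of $V$ gives $\phi\ge1$.

For the converse, write $1/k=r+\mu$ with a constant $r>0$. The function $f=J^1\phi$ solves $f=x+\lambda J^\beta(f/k)$. Equivalently,
$$f(x)=f_0(x)+\lambda\int_0^xW(x-y)f(y)\,\mu(dy),\tag{7.3}$$
where
$$f_0(x)=xE_{\beta,2}(\lambda rx^\beta),\qquad W(x)=x^\alpha E_{\beta,\beta}(\lambda rx^\beta).$$
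We have $\Delta=f'(1)$ and $\mathcal N=f''(1)$. As $r\to0$, $W'(1)\to1/\Gamma(\alpha)$ and $W''(1)\to1/\Gamma(\alpha-1)$. Fix $r$ so small that both are nonzero on $\Lambda\cup Z$.

Equation (7.3) also makes sense for finite positive measures $\mu$ supported in $(0,\ell)$. The function $W$, extended by zero, is continuous. The $j$th term of the Neumann series is an integral over strictly ordered points, so it is bounded by a constant times $(\mathrm{const}\cdot\|\mu\|)^j/j!$. Therefore $\Delta$ and $\mathcal N$ are continuous under mollification of $\mu$.

Let $p(\lambda)=\sum_{j=1}^Np_j\lambda^j$ with all $p_j>0$. Put $\sigma=1-\alpha$, $t_1=p_1$, and $t_j=\Gamma(\beta)p_j/p_{j-1}$ for $j\ge2$. Take
$$x_j=\epsilon^j,\qquad\mu=\sum_{j=1}^N\mu_j\delta_{x_j},\qquad\mu_j=t_j\,\epsilon^{-\alpha j-\sigma}.$$
Define $s_j=\lambda t_jf(x_j)/x_j$, so that $\lambda\mu_jf(x_j)=\epsilon^{\sigma(j-1)}s_j$. As $\epsilon\to0$, equation (7.3) gives
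$$s_j=\lambda t_j\Big[1+o(1)+\sum_{i>j}\epsilon^{\sigma(i-j-1)}s_i\Big(\frac1{\Gamma(\beta)}+o(1)\Big)\Big].$$
By downward induction the $s_j$ converge. Their limits satisfy
$$s_j=\lambda t_j\big(1+s_{j+1}/\Gamma(\beta)\big),\qquad s_{N+1}=0.$$
This is Horner's scheme for $p$, so $s_1\to p(\lambda)$. Consequently,
$$\Delta\to f_0'(1)+p(\lambda)W'(1),\qquad\mathcal N\to f_0''(1)+p(\lambda)W''(1),\tag{7.4}$$
locally uniformly in $(p_j)\in(0,\infty)^N$.

Apply Lemma 2.6 to $\Lambda\cup Z$, multiply the resulting polynomial by $\lambda$, and let $N$ be the degree of the product. Evaluate the first limit in (7.4) on $\Lambda$ and the second on $Z$. This gives an affine map of $(p_j)$ onto the conjugation-symmetric data. Its linear part annihilates a positive vector, so it has a zero with all $p_j>0$. Take $\epsilon$ small, mollify $\mu$, and apply Lemma 2.4. ∎

**Corollary 7.2.** *For any frequencies $\omega_1,\dots,\omega_N>0$ there is a smooth positive $k$ with the following property. Whatever the control, no solution of (7.1) with $\|P(t)\|_\infty=o(t)$ satisfies $y(t)-\sin\omega_jt\to0$, for any $j$.*

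*Proof.* Apply Theorem 7.1 with $Z=\{\pm i\omega_j\}$. Fix $\omega=\omega_j$ and put
$$\Pi_T=\frac1T\int_0^Te^{-i\omega t}P(t)\,dt,\qquad r_T=\frac{e^{-i\omega T}P(T)-P(0)}T,$$
where $P(t)$ denotes $P(\cdot,t)$. Then $r_T\to0$ uniformly. Averaging (7.2) gives $\Pi_T=\Pi_T(0)+i\omega V\Pi_T+Vr_T$, and hence
$$\Pi_T=\Pi_T(0)\,\phi(\cdot,i\omega)+V(1-i\omega V)^{-1}r_T.$$
Since $\mathcal N(i\omega)=0$ and $V:C[0,1]\to C^1[0,1]$ is bounded, $\Pi_T'(1)\to0$. Tracking would instead give $\Pi_T'(1)\to1/(2i)$. ∎

## 8. Numerical Results

Three thin barriers suffice to destabilize (7.1). Take $\alpha=1/2$ and the idealized medium
$$r=0,\qquad\mu=\Gamma(3/2)\sum_{j=1}^3x_j^{-1}\delta_{x_j},\qquad(x_1,x_2,x_3)=\Big(\frac1{25},\frac1{100},\frac1{400}\Big).$$
Equation (7.3) becomes
$$f(x)=x+\lambda\sum_j\frac{f(x_j)}{x_j}(x-x_j)_+^{1/2}.$$
Successive substitution gives, after rounding,
$$\Delta(\lambda)=1+1.513\,\lambda+9.032\,\lambda^2+19.137\,\lambda^3.$$
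The Routh–Hurwitz condition fails, because $1.513\times9.032\approx13.67<19.137$. The roots are approximately $-0.515$ and $0.022\pm0.318\,i$. By continuity of the Neumann series and Hurwitz's theorem, the unstable pair persists for small $r>0$ and sufficiently thin smooth barriers.

## Conclusion

Among the dissipative flux laws (2.1), stability in all admissible media holds only for Darcy's law. If the kernel has a fractional moment, every other law is almost surely ill-posed in $L_\infty$ in nondegenerate log-normal media. For fractional laws, localized heterogeneity produces any finite set of nonreal unstable eigenvalues, and it can prevent reference tracking in the Caputo model. Stability and regulation results for homogeneous fractional models therefore need additional assumptions on the medium before they can be applied to heterogeneous ones.

Two questions are left open. For general kernels, Theorem 4.1 uses media with an exponential trend, and we do not classify the laws that are stable whenever $C$ and $k$ are bounded above and below. We also do not treat laws outside (2.1), such as those containing higher derivatives of the pressure.
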